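\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{enumitem}
\usepackage{natbib}
\setcitestyle{square}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\def \bE {\mathbb{E}}
\def \bR {\mathbb{R}}
\def \bS {\mathbb{S}}
\def \cB {\mathcal{B}}
\def \cE {\mathcal{E}}
\def \cF {\mathcal{F}}
\def \cK {\mathcal{K}}
\def \cL {\mathcal{L}}
\def \cN {\mathcal{N}}
\def \cP {\mathcal{P}}
\def \cR {\mathcal{R}}
\def \lint {\lambda_{\rm int}}
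\def \hf {\widehat{f}_\lambda}

\begin{document}
\title{Sobolev norm learning curves of shallow ReLU networks:\\ weight decay is suboptimal for every tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the error of shallow ReLU networks with weight decay, measured in the Sobolev norms $H^t(\bS^d)$ with $0\le t\le 1$, depends on the sample size $n$ and on the regularization parameter. The regression function lies in the unit ball of the corresponding reproducing kernel Banach space. Our lower bound holds for all values of the parameter at once, and we match it up to a factor $n^\epsilon$ above the interpolation threshold. As for kernels, minimum-norm interpolation is inconsistent for every $t>0$. In contrast with kernels, tuning does not restore optimality. On one fixed regression function, weight decay is polynomially suboptimal for every $t>0$, even when an oracle selects the parameter. For the gradient, its best squared error is $n^{-(d+5)/(6d+15)+o(1)}$, whereas $n^{-1/3+o(1)}$ is attainable on the whole ball.
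\end{abstract}

\section{Introduction}

For kernel methods, the effect of regularization is understood in a whole scale of norms. Under source and embedding conditions, kernel ridge regression is minimax optimal both in $L^2$ and in Sobolev norms, and a single value of the regularization parameter serves all these norms \citep{fischer2020sobolev,zhang2024optimality}. Without regularization, it generalizes poorly in fixed dimension \citep{rakhlin2019consistency,buchholz2022kernel,haas2023mind,li2024kernel}. \citet{yang2025sobolev} carried the latter results over to the scale of Sobolev norms. For Sobolev kernels in dimension $d$, the main theorem there bounds the squared $H^t$-error of kernel interpolation from below by $n^{2t/d-\epsilon}$. That paper ends by asking for an analogous theory in the reproducing kernel Banach spaces (RKBSs) that describe neural networks beyond lazy training, where the estimator is nonlinear and integral operators no longer describe it.

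In this paper, we develop such a theory for shallow ReLU networks on the sphere $\bS^d$, $d\ge 2$. Let $\cB$ be the space of functions $f(x)=\int_{\bS^d}\max\{v\cdot x,0\}\,d\mu(v)$, normed by the least total variation of a representing measure $\mu$ \citep{bach2017breaking,bartolucci2023understanding}. Given noisy samples $\{(x_i,y_i)\}_{i=1}^n$ of a function $f^*$ with $\|f^*\|_\cB\le 1$, consider
\begin{equation}\label{estimator}
\hf \in \argmin_{f\in\cB}\left\{\frac1n\sum_{i=1}^n (f(x_i)-y_i)^2+\lambda\|f\|_\cB\right\},\qquad \lambda>0,
\end{equation}
and let $\widehat f_0$ be an interpolant of minimum $\cB$-norm. For a network $\sum_k a_k\max\{w_k\cdot x,0\}$ of width at least $n$, every global minimizer of the square loss with weight decay $\frac\lambda2\sum_k(a_k^2+|w_k|^2)$ solves (\ref{estimator}).

The existing statistical theory of (\ref{estimator}) concerns function values. On the unit ball of $\bR^d$, \citet{parhi2023minimax} and \citet{yang2024nonparametric} proved that tuned weight decay attains the minimax $L^2$-rate $n^{-(d+3)/(2d+3)}$ up to logarithms; see \citet{li2026shallow} for powers of ReLU. Noisy interpolation was analyzed by \citet{joshi2024noisy} for univariate networks and by \citet{karhadkar2026harmful} for the Banach spaces $W^{k,p}$. In Sobolev norms, \citet{li2026error} obtained approximation bounds for norm constrained networks. We know of no earlier sharp rates for (\ref{estimator}) in a Sobolev norm of positive order.

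Our main result (Theorem \ref{main theorem}) identifies the learning curve of the squared $H^t$-error, for $0\le t\le1$, as
\begin{equation}\label{curve}
R_t(\lambda):=\min\{\lambda,1\}^{1-2t/3}+\frac{m_\lambda^{d+2t}}{n},\qquad m_\lambda:=\min\left\{(n\lambda^2)^{-1/3},\,n^{1/d}\right\}.
\end{equation}
Up to factors $n^\epsilon$, this is a lower bound for all $\lambda\ge0$ simultaneously, on an explicit target that does not depend on $n$, $t$ or $\lambda$. It is also an upper bound for every target, provided that $\lambda$ is above the interpolation threshold, at which $m_\lambda$ reaches $n^{1/d}$. For $\lambda=0$ we get the same divergence $n^{2t/d-\epsilon}$ that \citet{yang2025sobolev} found for kernels. The positive half of the kernel theory, on the other hand, fails for networks. The minimum of $R_t$ is the minimax rate when $t=0$, but for every $t>0$ it is larger by a power of $n$ than the error of another estimator. For the gradient in high dimension, weight decay loses almost half of the attainable exponent.

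The cause is a resolution limit. We prove that neurons of $\hf$ with output weights of opposite signs cannot be much closer than $\lambda^{1/3}$ in the relevant range of $\lambda$. Finer features of the target are therefore lost, although the data contain enough information to find them. Decreasing $\lambda$ improves the resolution, but the network then fits the noise at all frequencies up to $m_\lambda$.

In place of integral operators, we compare $\hf-f^*$ with a network trained on the noise alone. The residual of that network is an odd Lipschitz function of the noise, which forces its dual certificate to be nearly a polynomial of degree about $m_\lambda$. Several ingredients come from elsewhere: dual certificates and Bregman distances from inverse problems \citep{burger2004convergence,duval2015exact}, Gaussian concentration for penalized least squares \citep{vandegeer2017concentration}, extreme points of solution sets \citep{boyer2019representer}, and the counting of active variables by Stein's formula \citep{zou2007degrees,poon2022degrees}.

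Section \ref{sec: preliminaries} describes the space $\cB$ through spherical harmonics. Section \ref{sec: main results} states the key lemmas and derives the main theorem from them, and Section \ref{sec: proofs} contains the remaining proofs. Throughout, $A\lesssim B$ stands for $A\le CB$ with a constant $C$, and $A\asymp B$ for such bounds in both directions.

\section{Preliminaries}\label{sec: preliminaries}

Let $d\ge2$ and let $\tau$ be the uniform probability measure on $\bS^d\subseteq\bR^{d+1}$. We write $\|\cdot\|_p$ for the norm of $L^p(\tau)$, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\tau)$, and $\cP_\ell$ for the projection onto the spherical harmonics of degree $\ell$. The Sobolev norms are $\|f\|_{H^t}^2=\sum_\ell(1+\ell)^{2t}\|\cP_\ell f\|_2^2$.

Fix a smooth non-increasing function $\chi$ on $[0,\infty)$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. For dyadic $K$, that is $K\in\{1,2,4,\dots\}$, put $V_K=\sum_\ell\chi(\ell/K)\cP_\ell$. This operator reproduces polynomials of degree at most $K$, and its values are polynomials of degree at most $2K$. Its kernel satisfies \citep[Section 2.6]{dai2013approximation}
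\begin{equation}\label{localization}
|V_K(x,y)|\le V_K(x,x)\asymp K^d,\qquad |V_K(x,y)|\le C_qK^d(1+K|x-y|)^{-q}\quad\mbox{for all }q>0.
\end{equation}
In particular, the operators $V_K$ are uniformly bounded on $L^\infty$ and from measures to $L^1$. With $A_0=V_1$ and $A_j=V_{2^j}-V_{2^{j-1}}$, we have $\|f\|_{H^t}^2\asymp\sum_j4^{jt}\|A_jf\|_2^2$. Define the Besov norm $\|f\|_*:=\sup_j2^{3j/2}\|A_jf\|_2$. Summing the bounds $\|A_jf\|_2\le\min\{\|f\|_2,2^{-3j/2}\|f\|_*\}$ gives
\begin{equation}\label{interp}
\|f\|_{H^t}\lesssim\|f\|_2^{1-2t/3}\|f\|_*^{2t/3},\qquad 0\le t\le1.
\end{equation}
We also use Bernstein's inequality for polynomials: $|\phi(v)-\phi(w)|\lesssim K\|\phi\|_\infty|v-w|$ if $\phi$ has degree at most $2K$.

Let $\rho_v(x)=\max\{v\cdot x,0\}$, and let $S\mu=\int\rho_v\,d\mu(v)$ for a finite signed measure $\mu$ on $\bS^d$. Functions are identified with measures through $\tau$. Then $\cB$ is the range of $S$, and $\|f\|_\cB=\min\{\|\mu\|:S\mu=f\}\ge\|f\|_\infty$. The operator $S$ multiplies the harmonics of degree $\ell$ by a number $\widehat\rho_\ell$. By \citet[Appendix D.2]{bach2017breaking} (see also \citet[Section 3]{yang2023optimal}), $\widehat\rho_\ell=0$ for odd $\ell\ge3$, and for all other $\ell$,
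\begin{equation}\label{multiplier}
|\widehat\rho_\ell|\asymp(1+\ell)^{-r},\qquad r:=\frac{d+3}{2}.
\end{equation}
Hence $\|f\|_\cB\le\|S^{-1}f\|_2\lesssim\|f\|_{H^r}$ for even $f$. Since $\rho_v(x)-\rho_{-v}(x)=v\cdot x$, every $f\in\cB$ is the orthogonal sum of a linear function and $S\mu_f$, for a unique even measure $\mu_f$. This measure is the even part of any measure representing $f$. The seminorm $|f|_\cB:=\|\mu_f\|$ satisfies
\begin{equation}\label{seminorm}
|f|_\cB\le\|f\|_\cB\le|f|_\cB+C\|f\|_2,\qquad\mbox{and moreover}\quad \|V_K\mu_f\|_2\lesssim K^r\|f\|_2.
\end{equation}
Finally, let $\rho_v^K:=(I-V_K)\rho_v$, so that $(I-V_K)f=\int\rho_v^K\,d\mu_f(v)$. The function $\rho_v^K(x)$ depends only on $v\cdot x$, and it is Lipschitz in $v$ uniformly in $K$. Proposition \ref{appendix tail} in the Appendix shows that
\begin{equation}\label{tail}
|\rho_v^K(x)|\lesssim K^{-1}(1+K|v\cdot x|)^{-1},\qquad\|\rho_v^K\|_2\lesssim K^{-3/2}.
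\end{equation}
It follows that $\|f\|_*\lesssim\|f\|_\cB$.

\section{Main results}\label{sec: main results}

We work in the following regression model.

\begin{assumption}[Data distribution]\label{ass data}
The inputs $x_1,\dots,x_n$ are independent, with a common law $\nu$ whose density $p=d\nu/d\tau$ satisfies $\Lambda^{-1}\le p\le\Lambda$. The outputs are $y_i=f^*(x_i)+\xi_i$, where $\|f^*\|_\cB\le1$ and the $\xi_i$ are independent $N(0,\sigma^2)$ variables, $\sigma>0$, which are independent of the inputs.
\end{assumption}

This assumption is in force from now on, and $t\in[0,1]$ is fixed. We write $X=(x_i)$, $Y=(y_i)$, $\xi=(\xi_i)$ and $\langle a,b\rangle_n=\frac1n\sum_ia_ib_i$, with norm $\|\cdot\|_n$. In such expressions, a function stands for its vector of values on $X$. Two values of the parameter will recur:
\[
\lint:=n^{-r/d},\qquad \lambda_t:=n^{-\frac{d+3+2t}{2d+3+2t}},\qquad \lint<\lambda_t\le\lambda_0=n^{-\frac{d+3}{2d+3}}.
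\]
We have $m_\lambda=n^{1/d}$ exactly when $0\le\lambda\le\lint$. The first term of (\ref{curve}) is non-decreasing in $\lambda$, the second is non-increasing, and they are equal at $\lambda_t$.

To keep track of small powers of $n$, let $L:=n^\kappa$, where $\kappa>0$ is fixed and small enough in terms of $d$. We write $A\preceq B$ if $A\lesssim L^cB$ for an exponent $c$ that depends only on $d$. Constant factors may depend on $d,t,\sigma,\Lambda,\kappa$, but never on $n,\lambda,f^*$, and $n$ is always large. The phrase \emph{with high probability} means with probability $1-O(n^{-2})$. Statements about $\hf$ apply to every minimizer.

We begin with the cost of fitting the noise. The next lemma takes the place of the variance bound for kernels.

\begin{lemma}\label{variance}
With probability $1-O(1/L)$, for all $0\le\lambda\le L^{-2}\lambda_0$,
\[
\|\hf-f^*\|_{H^t}^2\succeq m_\lambda^{d+2t}/n.
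\]
\end{lemma}

The cost of regularization is read from the dual certificate
\[
\widehat\eta_\lambda(v):=\frac2\lambda\langle Y-\hf,\rho_v\rangle_n,\qquad\lambda>0.
\]
Let $\hf=S\widehat\mu$ with $\|\widehat\mu\|=\|\hf\|_\cB$. The optimality conditions for (\ref{estimator}) are $|\widehat\eta_\lambda|\le1$ and $\int\widehat\eta_\lambda\,d\widehat\mu=\|\widehat\mu\|$. Thus $\widehat\eta_\lambda=1$ on the support of the positive part of $\widehat\mu$, and $\widehat\eta_\lambda=-1$ on the support of its negative part.

\begin{lemma}[Resolution limit]\label{resolution}
Let $\delta_\lambda:=\min\{1,\lambda,n\lambda^2\}^{1/3}$. With high probability, for all $\lambda\ge L^3\lint$,
\[
|\widehat\eta_\lambda(v)-\widehat\eta_\lambda(w)|\le1/10\qquad\mbox{whenever }|v-w|\le L^{-2}\delta_\lambda.
\]
In particular, neurons of $\widehat\mu$ with opposite signs are more than $L^{-2}\delta_\lambda$ apart.
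\end{lemma}

This suggests a target that has neurons of opposite signs at every scale. With the standard basis vectors $e_1,e_2,e_3$ of $\bR^{d+1}$, let
\begin{equation}\label{target}
f^\circ:=\sum_{b=1}^2\sum_{j\ge3}\frac{(-1)^j}{j^2}\rho_{v_{b,j}},\qquad v_{b,j}:=\cos(2^{-j})e_b+\sin(2^{-j})e_3.
\end{equation}
Note that $\|f^\circ\|_\cB\le2\sum_{j\ge3}j^{-2}\le1$.

\begin{lemma}\label{bias}
Let $f^*=f^\circ$. With high probability, for all $\lambda\ge\max\{1/n,L^3\lint\}$,
\[
\|\hf-f^\circ\|_{H^t}^2\succeq\min\{\lambda,1\}^{1-2t/3}.
\]
\end{lemma}

The matching upper bound needs more than the usual oracle inequality. For $t>0$ the best parameter is polynomially smaller than $\lambda_0$, and in that range the available bound on $\|\hf\|_\cB$ is a positive power of $n$. Interpolating between $L^2$ and $\cB$ would therefore give the wrong exponent. We show instead that all but a bounded part of the mass of $\widehat\mu$ is spread out over the sphere.

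\begin{lemma}\label{upper}
For each $\lambda\ge L^3\lint$, with probability $1-O(1/L)$, we have $\|\hf-f^*\|_{H^t}^2\preceq R_t(\lambda)$.
\end{lemma}

These four lemmas are proved in Section \ref{sec: proofs}. Together they give the learning curve.

\begin{theorem}\label{main theorem}
Let $d\ge2$, $0\le t\le1$ and $\epsilon>0$, let Assumption \ref{ass data} hold, and define $R_t$ and $m_\lambda$ by (\ref{curve}). Each of the following statements holds for all minimizers $\hf$, with probability tending to one as $n\to\infty$.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item If $f^*$ is the function $f^\circ$ in (\ref{target}), then, simultaneously for all $\lambda\ge0$,
\[
\|\hf-f^\circ\|_{H^t}^2\ge n^{-\epsilon}R_t(\lambda).
\]
\item For any $f^*$, simultaneously for all $0\le\lambda\le n^{-\epsilon}\lambda_0$,
\[
\|\hf-f^*\|_{H^t}^2\ge n^{-1-\epsilon}m_\lambda^{d+2t}.
\]
\item For any $f^*$ and any deterministic $\lambda\ge n^\epsilon\lint$,
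\[
\|\hf-f^*\|_{H^t}^2\le n^{\epsilon}R_t(\lambda).
\]
\end{enumerate}
The probabilities converge uniformly in $f^*$, and in \textnormal{(3)} also uniformly in $\lambda$.
\end{theorem}

\begin{proof}
The exponents hidden in $\preceq$ depend only on $d$, so we can choose $\kappa$ such that all the powers of $L$ involved are at most $n^{\epsilon/2}$. Then (2) and (3) follow from Lemmas \ref{variance} and \ref{upper}.

For (1), call the two terms of (\ref{curve}) $B(\lambda)$ and $W(\lambda)$, and put $\lambda'=\max\{1/n,L^3\lint\}$. For small $\kappa$ we have $\lambda'\le L^{-2}\lambda_0$. If $\lambda'\le\lambda\le L^{-2}\lambda_0$, both Lemma \ref{variance} and Lemma \ref{bias} apply. If $\lambda>L^{-2}\lambda_0$, Lemma \ref{bias} suffices, because
\[
W(\lambda)\preceq W(\lambda_0)\le B(\lambda_0)\preceq B(\lambda).
\]
If $\lambda<\lambda'$, Lemma \ref{variance} suffices. Indeed, for $\lambda<L^3\lint$ we have $W(\lambda)\succeq1\ge B(\lambda)$. For $\lint\le\lambda<1/n$ we have $m_\lambda\ge n^{1/3}$, and so $W(\lambda)\ge n^{2t/3-1}\ge B(\lambda)$.
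\end{proof}

Since part (1) holds for all $\lambda$ on one event, it covers cross-validation and any other rule for choosing $\lambda$, including rules that know the target. To conclude that weight decay is suboptimal, we only need one estimator that does better. A multiscale estimator of a familiar kind \citep{delalamo2021frame} is enough. The two regimes in its rate are the dense and sparse zones known from wavelet estimation \citep{donoho1995wavelet}.

\begin{proposition}\label{benchmark}
There is an estimator $\widetilde f$, depending only on the data and on $\Lambda$, which is a finite network with $\|\widetilde f\|_\cB\le1$ and satisfies, with high probability,
\[
\|\widetilde f-f^*\|_{H^t}^2\lesssim n^{-\theta(t)}\log^2n,\qquad\theta(t):=\min\left\{\frac{d+3-2t}{2d+3},\ 1-\frac{2t}3\right\}.
\]
\end{proposition}

\begin{corollary}\label{main corollary}
Let $0<t\le1$, and put
\[
a(t):=\frac12+\frac3{2d+4t},\qquad\theta_{\rm wd}(t):=\left(1-\frac{2t}3\right)\frac{d+3+2t}{2d+3+2t}.
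\]
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item Let $f^*$ be arbitrary and $\lambda=n^{-a}$. In probability, $\|\hf-f^*\|_{H^t}$ tends to zero if $0<a<a(t)$, and to infinity if $a>a(t)$. For any $\epsilon>0$, the minimum-norm interpolant satisfies $\|\widehat f_0-f^*\|_{H^t}^2\ge n^{2t/d-\epsilon}$ with probability tending to one.
\item For any $\epsilon>0$, the choice $\lambda=\lambda_t$ gives $\|\hf-f^*\|_{H^t}^2\le n^{-\theta_{\rm wd}(t)+\epsilon}$ for every $f^*$, while for $f^*=f^\circ$,
\[
\inf_{\lambda\ge0}\|\hf-f^\circ\|_{H^t}^2\ge n^{-\theta_{\rm wd}(t)-\epsilon},
\]
both with probability tending to one.
\item We have $\theta_{\rm wd}(t)<\theta(t)$. Hence, however it is tuned, weight decay misses the minimax rate in $H^t$ by a power of $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
The second term of (\ref{curve}) equals $1$ at $\lambda=n^{-a(t)}$, and $\frac{d+3}{2d+3}<a(t)<r/d$. So (1) follows from parts (2) and (3) of Theorem \ref{main theorem}. For (2), note that $\inf_\lambda R_t(\lambda)\asymp R_t(\lambda_t)=2n^{-\theta_{\rm wd}(t)}$ and that $\lambda_t/\lint$ is a positive power of $n$. For (3), it is clear that $\theta_{\rm wd}(t)<1-2t/3$, and
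\[
\frac{d+3-2t}{2d+3}-\theta_{\rm wd}(t)=\frac{4dt(d+2t)}{3(2d+3)(2d+3+2t)}>0.\qedhere
\]
\end{proof}

\begin{example}[Estimating the gradient]
Let $t=1$ and $f^*=f^\circ$. Ignoring factors $n^\epsilon$, the squared $H^1$-error of weight decay is $n^{-(d+3)/(6d+9)}$ at the parameter $\lambda_0$ that is best for prediction, and $n^{-(d+5)/(6d+15)}$ at the parameter $\lambda_1$ that is best for the gradient. Thus the two tasks need different parameters. Both exponents tend to $1/6$ as $d\to\infty$, while $\widetilde f$ attains the exponent $1/3$ in every dimension.
\end{example}

Some questions remain. For $\lambda\le\lint$ we have proved only the lower bound, and we have not tried to remove the factors $n^\epsilon$. Our proofs also use the invertibility of $S$ on even measures, so networks with biases on a Euclidean ball would require further arguments.

\section{Proofs of technical results}\label{sec: proofs}

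Throughout this section, $g:=\hf-f^*$. The first two subsections prepare the tools.

\subsection{Local masses, sampling and noise}

For dyadic $K$, fix a partition of $\bS^d$ into Borel cells $Q$ with diameter at most $c_0/K$ and measure $\tau(Q)\asymp K^{-d}$. The Voronoi cells of a maximal separated set will do. By (\ref{localization}) and Bernstein's inequality, we can choose $c_0$ so that $V_K(v,w)\gtrsim K^d$ whenever $v$ and $w$ lie in the same cell. Define
\[
[f]_K:=\Big(\sum_Q|\mu_f|(Q)^2\Big)^{1/2}.
\]
The first lemma says that $\|f\|_2$ controls these local masses when the sign of $\mu_f$ follows a slowly varying function.

\begin{lemma}\label{local mass}
Let $\eta$ be continuous with $|\eta|\le1$ and $\|(I-V_K)\eta\|_\infty\le1/2$. Put $D(f):=|f|_\cB-\int\eta\,d\mu_f$. Then, for all $f\in\cB$,
\[
|f|_\cB\lesssim K^r\|f\|_2+D(f),\qquad[f]_K+\|f\|_*\lesssim K^{3/2}\|f\|_2+D(f).
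\]
\end{lemma}

\begin{proof}
Write $\mu=\mu_f$ and $\eta_K=V_K\eta$. The measure $\pi=|\mu|-\eta\mu$ is non-negative and has mass $D(f)$. Since $(\eta-\eta_K)\mu\le|\mu|/2$, we have $|\mu|\le2\pi+2\eta_K\mu$. Let $\Theta$ be the operator with the non-negative kernel $K^{-d}V_K(v,w)^2$. Then, on each cell $Q$,
\begin{equation}\label{smoothed}
K^d|\mu|(Q)\lesssim\Theta|\mu|\le2\Theta\pi+2\Theta(\eta_K\mu).
\end{equation}
By (\ref{localization}), $\Theta$ is bounded on $L^2$ uniformly in $K$, $\|\Theta\pi\|_1\lesssim D(f)$ and $\|\Theta\pi\|_2\lesssim K^{d/2}D(f)$. The polynomial $w\mapsto V_K(v,w)^2\eta_K(w)$ has degree at most $6K$, so $\Theta(\eta_K\mu)=\Theta(\eta_KV_{8K}\mu)$. By (\ref{seminorm}), the $L^2$-norm of this function is $O(K^r\|f\|_2)$. Taking $L^1$- and $L^2$-norms in (\ref{smoothed}) gives the bounds for $|f|_\cB$ and $[f]_K$.

If $2^j\le K$, then $2^{3j/2}\|A_jf\|_2\le K^{3/2}\|f\|_2$. If $2^j>K$, then (\ref{localization}) bounds the kernel of $A_j^2$ by $C2^{jd}(1+K|v-w|)^{-d-1}$. Schur's test yields
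\[
\|A_j\mu\|_2^2\lesssim2^{jd}\sum_{Q,Q'}\frac{|\mu|(Q)\,|\mu|(Q')}{(1+K\dist(Q,Q'))^{d+1}}\lesssim2^{jd}[f]_K^2.
\]
Hence $\|A_jf\|_2\lesssim2^{-jr}\|A_j\mu\|_2\lesssim2^{-3j/2}[f]_K$, which bounds $\|f\|_*$.
\end{proof}

\begin{lemma}\label{sampling}
With high probability over $X$, for all $f\in\cB$ and all $K=2^J\in[2,n]$,
\begin{align}
\|f\|_2&\lesssim\|f\|_n+\log^2n\sqrt{K^d/n}\left(\|f\|_2+K^{-3/2}[f]_K\right),\label{S1}\\
\|f\|_2&\lesssim\|f\|_n+\frac{\log^2n}{\sqrt n}\Big(\|f\|_2+\sum_{j=2}^J2^{-j}\|A_j\mu_f\|_1+2^{-J}|f|_\cB\Big).\label{S2}
\end{align}
\end{lemma}

\begin{proof}
In each case, we apply Proposition \ref{optimistic} to the unit ball of the norm in parentheses, and use homogeneity and a union bound over $J$. It is enough to bound the worst-case Rademacher complexities of the two balls by $C\sqrt{K^d\log n/n}$ and $C\sqrt{\log n/n}$. Let $x_1,\dots,x_n$ be arbitrary points and $\varsigma$ a vector of independent random signs.

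For the first ball, put $G(v)=\langle\varsigma,\rho_v^K\rangle_n$. Then
\[
|\langle\varsigma,f\rangle_n|\le\|f\|_2\Big\|\frac1n\sum_i\varsigma_iV_K(x_i,\cdot)\Big\|_2+[f]_K\Big(\sum_Q\sup_{v\in Q}G(v)^2\Big)^{1/2}.
\]
The second moment of the random norm in the first term is $O(K^d/n)$. The sub-Gaussian maximal inequality on an $n^{-3}$-net of $Q$ gives $\bE\sup_QG^2\lesssim n^{-1}\log n\,\sup_{v\in Q}\|\rho_v^K\|_n^2+n^{-6}$. By (\ref{tail}), for every $x$,
\[
\sum_Q\sup_{v\in Q}|\rho_v^K(x)|^2\lesssim K^{d-2}\int(1+K|v\cdot x|)^{-2}d\tau(v)\lesssim K^{d-3}.
\]
So $\bE\sum_Q\sup_QG^2\lesssim K^{d-3}\log n/n$, as required.

For the second ball, $V_{2^{j-2}}A_j=0$ implies
\[
f=V_2f+\sum_{j=2}^J\int\rho_v^{2^{j-2}}A_j\mu_f(v)\,d\tau(v)+\int\rho_v^{2^J}d\mu_f(v).
\]
The term $V_2f$ contributes $O(n^{-1/2})$. The rest lies in a constant multiple of the closed symmetric convex hull of $\{K'\rho_v^{K'}:v\in\bS^d,\ K'\le n\mbox{ dyadic}\}$. This family is uniformly bounded by (\ref{tail}) and has a uniform $1/n$-net of polynomial size, so its complexity is $O(\sqrt{\log n/n})$.
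\end{proof}

\begin{lemma}\label{noise}
Consider a family of at most $n^7$ odd $1$-Lipschitz maps $F:\bR^n\to\bR^n$, which may depend on $X$. With high probability, $\|\xi\|_n\le2\sigma$, and
\begin{equation}\label{N}
\|\rho_v^K\|_n\lesssim\frac{\sqrt{\log n}}{K^{3/2}},\qquad|\langle F(\xi),\rho_v^K\rangle_n|\lesssim\frac{\log n}{\sqrt n\,K^{3/2}},\qquad|\langle F(\xi),\phi\rangle_n|\lesssim\sqrt{\frac{K^d\log n}n}\,\|\phi\|_2
\end{equation}
for all $F$ in the family, all $v\in\bS^d$, all dyadic $K\le n$ and all polynomials $\phi$ of degree at most $2K$.
\end{lemma}

\begin{proof}
The bound on $\|\xi\|_n$ is standard, and it implies $\|F(\xi)\|_n\le2\sigma$. So it suffices to consider $v$ in an $n^{-3}$-net. For polynomially many fixed functions $\psi$, Bernstein's concentration inequality gives, with high probability,
\begin{equation}\label{empirical}
\|\psi\|_n^2\lesssim\|\psi\|_2^2+\|\psi\|_\infty^2\log n/n.
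\end{equation}
With (\ref{tail}), this proves the first bound. Given $X$, the function $\xi\mapsto\langle F(\xi),\psi\rangle_n$ is odd, and hence has mean zero. Its Lipschitz constant is at most $\|\psi\|_n/\sqrt n$. By Gaussian concentration \citep[Theorem 2.26]{wainwright2019high}, with high probability $|\langle F(\xi),\psi\rangle_n|\lesssim\|\psi\|_n\sqrt{\log n/n}$ for polynomially many pairs $(F,\psi)$. This proves the second bound. For the third, let $\psi$ run through an orthonormal basis of the harmonics of degree at most $2K$. The addition formula gives $\sum_\psi\|\psi\|_n^2\asymp K^d$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{The network trained on pure noise}\label{sec: pure noise}

In this subsection, $L^3\lint\le\lambda\le1$, so that $m_\lambda^{3/2}=1/(\sqrt n\lambda)$ and $m_\lambda\le L^{-2}n^{1/d}$. Choose a dyadic $K$ and define $\cE$ by
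\begin{equation}\label{K}
L\max\{m_\lambda,1\}\le K<2L\max\{m_\lambda,1\},\qquad\cE:=K^d/n\le1/L.
\end{equation}
Consider the problem with no signal and no penalty on linear functions,
\begin{equation}\label{pure noise}
h\in\argmin_{f\in\cB}\left\{\|\xi-f\|_n^2+\lambda|f|_\cB\right\},\qquad z_\lambda:=\xi-h(X).
\end{equation}
A solution exists by weak-$*$ compactness. The optimality condition is that $2\langle z_\lambda,f\rangle_n\le\lambda|f|_\cB$ for all $f$, with equality at $f=h$. It follows that $z_\lambda$ is the Euclidean projection of $\xi$ onto $\lambda\cK$, where
\[
\cK:=\{z\in\bR^n:2\langle z,f\rangle_n\le|f|_\cB\mbox{ for all }f\in\cB\}.
\]
Put $\eta(v)=\frac2\lambda\langle z_\lambda,\rho_v\rangle_n$ and define $D$ as in Lemma \ref{local mass}. Then $|\eta|\le1$. Since $z_\lambda$ is orthogonal to linear functions, $2\langle z_\lambda,f\rangle_n=\lambda\int\eta\,d\mu_f$. Therefore $D(h)=0$, and expanding the square gives
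\begin{equation}\label{identity}
\|\xi-f\|_n^2+\lambda|f|_\cB=\|\xi-h\|_n^2+\lambda|h|_\cB+\|f-h\|_n^2+\lambda D(f),\qquad f\in\cB.
\end{equation}

The set $\cK$ is closed, convex and symmetric, so $\xi\mapsto z_\lambda$ is odd and $1$-Lipschitz. As $z_\lambda/\lambda$ is the projection of $\xi/\lambda$ onto $\cK$, we also have $\|z_\lambda-z_{\lambda'}\|_n\le2\|\xi\|_n|\lambda-\lambda'|/\lambda'$. Apply Lemma \ref{noise} to the identity map and to the maps $z_\lambda$, for $\lambda$ in an $n^{-6}$-grid of $[n^{-2},1]$. We conclude that, with high probability, the second bound in (\ref{N}) holds for $z_\lambda$ for all $\lambda$ in our range. On this event,
\begin{equation}\label{certificate}
\|(I-V_K)\eta\|_\infty=\frac2\lambda\sup_v|\langle z_\lambda,\rho_v^K\rangle_n|\lesssim(m_\lambda/K)^{3/2}\log n=o(1),
\end{equation}
so Lemma \ref{local mass} applies to $\eta$. Splitting $f=V_Kf+(I-V_K)f$, we get in the same way
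\begin{equation}\label{correlation}
|\langle\xi,f\rangle_n|\le C\sqrt{\cE\log n}\,\|f\|_2+\frac\lambda4|f|_\cB,\qquad f\in\cB.
\end{equation}

\begin{lemma}\label{basic}
With high probability, for all $L^3\lint\le\lambda\le1$ and all solutions $h$ and $\hf$,
\begin{gather*}
\|h\|_2^2+\lambda|h|_\cB\preceq\cE,\qquad\|h\|_*^2\preceq K^3\cE,\qquad\|g-h\|_n^2\lesssim\lambda,\\
\|g\|_2^2+\lambda|g|_\cB\preceq\cE+\lambda,\qquad\|g\|_*^2\preceq1+K^3(\cE+\lambda).
\end{gather*}
\end{lemma}

\begin{proof}
Insert Lemma \ref{local mass} into (\ref{S1}). Since $\cE\le1/L$, the terms with $\|f\|_2$ can be absorbed into the left side, and
\begin{equation}\label{S3}
\|f\|_2\lesssim\|f\|_n+\sqrt\cE\log^2n\;D(f),\qquad f\in\cB.
\end{equation}
In particular, $\|h\|_2\lesssim\|h\|_n$. We have $\|h\|_n^2+\frac\lambda2|h|_\cB=\langle\xi,h\rangle_n$, so (\ref{correlation}) gives
\[
\|h\|_2^2+\|h\|_n^2+\lambda|h|_\cB\lesssim\cE\log n\le1.
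\]
Next, compare $\hf$ with $f^*+h$ in (\ref{estimator}). By (\ref{seminorm}) and $\|f^*\|_\cB\le1$,
\[
\|\xi-g\|_n^2+\lambda|g|_\cB\le\|\xi-h\|_n^2+\lambda|h|_\cB+\lambda(2+C\|h\|_2).
\]
Now (\ref{identity}) shows that $\|g-h\|_n^2\lesssim\lambda$ and $D(g)\lesssim1$, and (\ref{S3}) gives $\|g\|_2^2\preceq\cE+\lambda$. The bounds on $\|h\|_*$ and $\|g\|_*$ follow from Lemma \ref{local mass}, which also gives $|g|_\cB\lesssim K^r\|g\|_2+1$. If $m_\lambda\ge1$, then $\lambda K^r=\sqrt\cE(K/m_\lambda)^{3/2}\preceq\sqrt\cE$. If $m_\lambda<1$, then $K^r\|g\|_2\preceq1$. In both cases, $\lambda|g|_\cB\preceq\cE+\lambda$.
\end{proof}

\begin{lemma}\label{width}
Fix $\lambda$ with $L^3\lint\le\lambda\le\cE$. There is $c=c(d)$ such that the following holds with probability $1-O(1/L)$. Every extreme point of the set of measures minimizing $\|Y-S\mu\|_n^2+\lambda\|\mu\|$ consists of at most $L^cK^d$ atoms. Moreover, (\ref{pure noise}) has a solution $h$ for which $\mu_h$ consists of at most $2L^cK^d$ atoms.
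\end{lemma}

\begin{proof}
Both problems amount to minimizing $\|y-S\mu-l\|_n^2+\lambda\|\mu\|$ over measures $\mu$ and $l\in\cL$. In the first, $y=Y$ and $\cL=\{0\}$. In the second, $y=\xi$ and $\cL$ is the space of linear functions. The minimizing measures form a non-empty, convex, weak-$*$ compact set. As above, the fitted vector $F(y)$ equals $y$ minus its projection onto a closed convex set containing $0$. Hence $F$ is monotone and $1$-Lipschitz, and $F(0)=0$.

Let $\mu$ be an extreme point, and let $B_1,\dots,B_q$ be disjoint sets with $|\mu|(B_i)>0$. Suppose that the vectors $S(\mu|_{B_i})(X)$ satisfy a non-trivial linear relation with coefficients $c_i$. For small $s>0$, the two measures $\mu\pm s\sum_ic_i\mu|_{B_i}$ then give the same fit as $\mu$, and their norms have average $\|\mu\|$. Both are minimizers, which contradicts extremality. Consequently, $\mu$ consists of $q\le n$ atoms $v_1,\dots,v_q$, and the vectors $\rho_{v_i}(X)$ are linearly independent.

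A small change of the weights of these atoms preserves their signs, so the same residual verifies the optimality conditions for the correspondingly changed data. Thus $F(y+w)=F(y)+w$ for all small $w$ in the span of the $\rho_{v_i}(X)$. By monotonicity, $q\le\tr F'(y)$ whenever $F$ is differentiable at $y$, which is almost surely the case. Gaussian integration by parts, conditionally on $X$, gives
\[
\sigma^2\,\bE\tr F'(y)=n\,\bE\langle\xi,f\rangle_n,
\]
where $f=g$ in the first problem and $f=h$ in the second. By (\ref{correlation}) and Lemma \ref{basic}, $\langle\xi,f\rangle_n\preceq\cE$ with high probability. We always have $|\langle\xi,f\rangle_n|\le\|\xi\|_n(\|\xi\|_n+2)$, so the exceptional event contributes $O(1/n)$ to the expectation, by the Cauchy--Schwarz inequality. Hence $\bE\tr F'(y)\preceq K^d$, and Markov's inequality bounds $q$. Passing to the even part of $\mu$ at most doubles the number of atoms.
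\end{proof}

\subsection{Proof of Lemma \ref{variance}}

We first show that, with probability $1-O(1/L)$,
\begin{equation}\label{norm bound}
\|g\|_\cB\lesssim L^rn^{r/d}\qquad\mbox{for all }\lambda\ge0.
\end{equation}
It suffices to find an even function $\psi$ with $\psi(X)=\xi$ and $\|\psi\|_{H^r}\lesssim\delta^{-r}$, where $\delta:=n^{-1/d}/L$, because then $\|\hf\|_\cB\le\|f^*+\psi\|_\cB$. With high probability, the $2n$ points $\pm x_j$ are $n^{-2}$-separated, and each has a bounded number of the others within distance $4\delta$. Indeed, the probability that some point has $q$ such neighbors is at most $n(CL^{-d})^q$. Let $\cN_i$ be the set of points $\pm x_j$, $j\ne i$, within distance $2\delta$ of $x_i$. Put
\[
\psi_i(x)=\chi\left(\frac{|x-x_i|}\delta\right)\prod_{z\in\cN_i}\frac{(x-z)\cdot(x_i-z)}{|x_i-z|^2},\qquad T_i=\prod_{z\in\cN_i}\frac{4\delta^2}{|x_i-z|^2}.
\]
Then $\psi(x)=\sum_i\xi_i(\psi_i(x)+\psi_i(-x))$ interpolates $\xi$. The derivatives of $\psi_i$ of order at most $k$ are $O(\delta^{-k}\sqrt{T_i})$, and the supports have bounded overlap. So $\|\psi\|_{H^k}^2\lesssim\delta^{d-2k}\sum_i\xi_i^2T_i$ for even integers $k\ge0$, and by H\"older's inequality also for $k=r$. Since $d\ge2$, conditioning on $x_i$ shows that the expectation of $T_i$ on the separation event is at most
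\[
\Big(1+C\int_{n^{-2}}^{2\delta}\frac{\delta^2}{s^2}\,s^{d-1}ds\Big)^n\le(1+C\delta^d\log n)^n\lesssim1.
\]
By Markov's inequality, $\sum_i\xi_i^2T_i\le Ln\le\delta^{-d}$ with probability $1-O(1/L)$. This proves (\ref{norm bound}).

Now let $0\le\lambda\le L^{-2}\lambda_0$ and $m=m_\lambda$, so that $L^{4/3}n^{1/(2d+3)}\le m\le n^{1/d}$. In this subsection we do not use the choice (\ref{K}). Instead, we take dyadic numbers
\[
K_0\asymp m/L^2,\qquad K\asymp m/L,\qquad K_1\asymp L^{d+2}m
\]
in $[2,n]$, and put $\cE=K^d/n$. Then $\lambda=o(\cE)$ and $\cE\lesssim L^{-d}$. The events below depend on $\lambda$ only through these dyadic numbers, so they hold for all $\lambda$ simultaneously.

An even polynomial $\phi$ of degree at most $K$ satisfies $[\phi]_K\lesssim K^{-d/2}\|S^{-1}\phi\|_2\lesssim K^{3/2}\|\phi\|_2$. Hence (\ref{S1}) gives $\|\phi\|_2\lesssim\|\phi\|_n$. Let $\phi$ be the least squares fit of $\xi$ by such polynomials. Given $X$, the variable $n\|\phi\|_n^2/\sigma^2$ is chi-squared, with a number of degrees of freedom of order $K^d$. So $\langle\xi,\phi\rangle_n=\|\phi\|_n^2\asymp\cE$ with high probability. Since $\sqrt n\lambda\le m^{-3/2}$,
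\[
\lambda\|\phi\|_\cB\lesssim\lambda K^r\sqrt\cE\le(K/m)^{3/2}\cE=o(\cE).
\]
Comparing $\hf$ with $f^*+\phi$ gives $\|\xi-g\|_n^2+\lambda\|g\|_\cB\le\|\xi-\phi\|_n^2+\lambda\|\phi\|_\cB+2\lambda$, which is trivially true for $\lambda=0$ as well. Therefore, for a constant $c_1>0$,
\begin{equation}\label{fits noise}
2\langle\xi,g\rangle_n\ge\|g\|_n^2+\lambda\|g\|_\cB+c_1\cE.
\end{equation}

It remains to see which frequencies of $g$ produce this correlation. Let $P$ be the orthogonal projection of $\bR^n$ onto the value vectors of polynomials of degree at most $2K_0$, and let $w=\xi-P\xi$. Then $\langle w,V_{K_0}g\rangle_n=0$, so
\[
2\langle\xi,g\rangle_n=2\langle P\xi,g\rangle_n+2\langle w,(V_{K_1}-V_{K_0})g\rangle_n+2\langle w,(I-V_{K_1})g\rangle_n.
\]
With high probability, $\|P\xi\|_n^2\lesssim K_0^d\log n/n=o(\cE)$, and then the first term is at most $\|g\|_n^2+o(\cE)$. Lemma \ref{noise} applies to $w$ and bounds the third term by
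\[
Cn^{-1/2}K_1^{-3/2}\log n\,\|g\|_\cB.
\]
If $\lambda\ge\lint$, this equals $C(m/K_1)^{3/2}\log n\cdot\lambda\|g\|_\cB\le\lambda\|g\|_\cB$. If $\lambda<\lint$, then $m=n^{1/d}$ and $\cE\asymp L^{-d}$, and by (\ref{norm bound}) it is $O(L^{-d-3/2}\log n)=o(\cE)$. In view of (\ref{fits noise}), the second term must be at least $c_1\cE/2$. Using (\ref{N}) once more,
\[
\cE\lesssim\sqrt{K_1^d\log n/n}\;\|(V_{K_1}-V_{K_0})g\|_2\le\sqrt{K_1^d\log n/n}\;K_0^{-t}\|g\|_{H^t}.
\]
Since $K_0,K,K_1$ equal $m$ up to powers of $L$, we obtain $\|g\|_{H^t}^2\succeq m^{d+2t}/n$.

\subsection{Proof of Lemma \ref{resolution}}

Take a dyadic $K'\asymp L/\delta_\lambda$, and note that $K'\le n$. If $\lambda\le1$, then $Y-\hf=z_\lambda+(h-g)$ on the sample, in the notation of Subsection \ref{sec: pure noise}. By (\ref{N}) and the bound $\|g-h\|_n^2\lesssim\lambda$ from Lemma \ref{basic},
\[
\|(I-V_{K'})\widehat\eta_\lambda\|_\infty=\frac2\lambda\sup_v|\langle z_\lambda+h-g,\rho_v^{K'}\rangle_n|\lesssim\frac{\log n}{K'^{3/2}}\left(\frac1{\sqrt n\lambda}+\frac1{\sqrt\lambda}\right)\lesssim\frac{\log n}{L^{3/2}}.
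\]
If $\lambda>1$, the same final bound follows from $\|Y-\hf\|_n\le\|Y\|_n\lesssim1$. Since $|\widehat\eta_\lambda|\le1$, the polynomial $V_{K'}\widehat\eta_\lambda$ is bounded by $2$. Bernstein's inequality now gives
\[
|\widehat\eta_\lambda(v)-\widehat\eta_\lambda(w)|\lesssim K'|v-w|+L^{-3/2}\log n,
\]
which is $O(1/L)$ when $|v-w|\le L^{-2}\delta_\lambda$.

\subsection{Proof of Lemma \ref{bias}}

We work on the event of Lemma \ref{resolution}. Put $\delta=L^{-2}\delta_\lambda$, and note that $\delta_\lambda^3=\min\{\lambda,1\}$ because $\lambda\ge1/n$. The function $\widehat\eta_\lambda(v)-\widehat\eta_\lambda(-v)$ is linear in $v$ and bounded by $2$ on the sphere. Hence its absolute value at $e_b$ is at most $\sqrt2$ for some $b\in\{1,2\}$. Let $U$ be the set of points within distance $\delta$ of $e_b$ or $-e_b$. The oscillation of $\widehat\eta_\lambda$ on $U$ is at most $\sqrt2+1/5<2$. Therefore, there is a sign $s\in\{\pm1\}$ such that $s\widehat\mu\ge0$ on $U$.

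Two consecutive integers $j$ satisfy $\delta/8<2^{-j}\le\delta/2$. Choose the one with $(-1)^j=-s$, and put
\[
\zeta(v)=\chi(2^{j+4}|v-v_{b,j}|)+\chi(2^{j+4}|v+v_{b,j}|).
\]
This function is smooth, even, non-negative and supported in $U$. It equals $1$ at $v_{b,j}$ and vanishes at all other atoms of the measure $\mu^\circ$ in (\ref{target}). By scaling, $\|\zeta\|_{H^k}\lesssim2^{j(k-d/2)}$ for even integers $k\ge0$, and hence for all real $k\ge0$. Using (\ref{multiplier}),
\[
j^{-2}\le s\int\zeta\,d(\widehat\mu-\mu^\circ)=s\langle S^{-1}\zeta,g\rangle\lesssim\|\zeta\|_{H^{r-t}}\|g\|_{H^t}\lesssim2^{j(3/2-t)}\|g\|_{H^t}.
\]
As $j\lesssim\log n$, we conclude that $\|g\|_{H^t}^2\succeq\delta_\lambda^{3-2t}=\min\{\lambda,1\}^{1-2t/3}$.

\subsection{Proof of Lemma \ref{upper}}

If $\lambda>1$, then $\|\hf\|_\cB\le\|Y\|_n^2\lesssim1$ with high probability, and so $\|g\|_{H^t}\lesssim1$. Let $\lambda\le1$, and take $K$ and $\cE$ as in (\ref{K}). It suffices to prove
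\begin{equation}\label{goal}
\|g\|_{H^t}^2\preceq\lambda^{1-2t/3}+K^{2t}\cE.
\end{equation}
Indeed, $K^{2t}\cE\preceq m_\lambda^{d+2t}/n$ if $m_\lambda\ge1$, and $K^{2t}\cE\preceq1/n\le\lambda$ otherwise. We use Lemma \ref{basic} and (\ref{interp}) in three cases.

If $\cE\le\lambda$, then $\|g\|_2^2\preceq\lambda$ and $\|g\|_*\lesssim\|g\|_\cB\preceq1$, which gives (\ref{goal}). If $\lambda<\cE$ and $K^3\cE\ge1$, then $\|g\|_2^2\preceq\cE$ and $\|g\|_*^2\preceq K^3\cE$, which again gives (\ref{goal}).

The remaining case is $\lambda<\cE<K^{-3}$. The function $\mu\mapsto\|S\mu-f^*\|_{H^t}$ is convex and weak-$*$ lower semicontinuous. By the Krein--Milman theorem, we may thus assume that $\hf$ comes from an extreme minimizing measure. Take $h$ as in Lemma \ref{width} and put $u=g-h$. Lemma \ref{basic} gives $\|h\|_{H^t}^2\preceq K^{2t}\cE$, together with
\[
\|u\|_n^2\lesssim\lambda,\qquad\|u\|_*\preceq1,\qquad|u|_\cB\preceq\cE/\lambda.
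\]
We claim that
\begin{equation}\label{claim}
\|u\|_2^2\preceq\lambda+\cE^3.
\end{equation}
Granting this, (\ref{interp}) gives $\|u\|_{H^t}^2\preceq\lambda^{1-2t/3}+\cE^{3-2t}$, and (\ref{goal}) follows because $t\le1$.

To prove (\ref{claim}), let $q=L^cK^d$ be the bound from Lemma \ref{width}. We have $\mu_u=\mu'-\mu_{f^*}$, where $\mu'$ consists of at most $4q$ atoms and $\|\mu'\|\le|u|_\cB+1\le n^2$. Let $U_j$ be the set of points within distance $L2^{-j}$ of these atoms, so that $\tau(U_j)\lesssim qL^d2^{-jd}$. By (\ref{localization}) with a sufficiently large exponent, the $L^1$-norm of $A_j\mu'$ outside $U_j$ is $O(1)$. Also $\|A_j\mu_{f^*}\|_1\lesssim1$. On $U_j$, we use the Cauchy--Schwarz inequality and $\|A_j\mu_u\|_2\lesssim2^{jr}\|u\|_2$. Altogether,
\[
\|A_j\mu_u\|_1\lesssim\sqrt{qL^d}\;2^{3j/2}\|u\|_2+1.
\]
Choose $2^J\asymp n/(qL^{d+1})$. Since $K^{d+3}<n$ in the present case, $2\le2^J\le n$ for small $\kappa$. With this choice,
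\[
\sum_{j=2}^J2^{-j}\|A_j\mu_u\|_1\lesssim\sqrt{n/L}\,\|u\|_2+1,\qquad2^{-J}\preceq\cE.
\]
Substituting into (\ref{S2}) and absorbing the terms with $\|u\|_2$, we find
\[
\|u\|_2\preceq\sqrt\lambda+\frac1{\sqrt n}+\frac{\cE^2}{\sqrt n\lambda}.
\]
Finally, $1/(\sqrt n\lambda)=m_\lambda^{3/2}\le K^{3/2}\le\cE^{-1/2}$. So the last term is at most $\cE^{3/2}$, and the middle term is at most $\lambda\cE^{-1/2}\le\sqrt\lambda$. This proves (\ref{claim}).

\subsection{Proof of Proposition \ref{benchmark}}

Let $\gamma=\sqrt{\log n/n}$ and $2^J\asymp\gamma^{-2/3}$, and let $\Phi=\{2^{3j/2}A_j\rho_v:0\le j\le J,\ v\in\bS^d\}$. By (\ref{tail}), every $\phi\in\Phi$ satisfies $\|\phi\|_2\lesssim1$ and $\|\phi\|_\infty\lesssim2^{J/2}\lesssim1/\gamma$. To avoid using the density $p$, we employ balancing weights, in the spirit of \citet{hirshberg2021augmented}. Choose $\omega\in[0,\Lambda]^n$, as a function of $X$, to minimize
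\[
\sup_{\phi\in\Phi,\,w\in\bS^d}\left|\langle\omega\rho_w,\phi\rangle_n-\langle\rho_w,\phi\rangle\right|,
\]
where products of vectors are taken entrywise. For the competitor $\omega_i=1/p(x_i)$, Bernstein's concentration inequality on a net shows that this supremum is $O(\gamma)$ with high probability. Now let
\[
\widetilde f\in\argmin_{\|f\|_\cB\le1}\ \sup_{\phi\in\Phi}\left|\langle\omega Y,\phi\rangle_n-\langle f,\phi\rangle\right|.
\]
The criterion involves only finitely many harmonics of $f$. By Carath\'eodory's theorem, we can therefore take $\widetilde f$ to be a finite network.

By (\ref{empirical}) and Gaussian tail bounds on a net, $\sup_\Phi|\langle\omega\xi,\phi\rangle_n|\lesssim\gamma$ with high probability. Thus the criterion is $O(\gamma)$ at $f^*$, and hence also at $\widetilde f$. For $u=\widetilde f-f^*$, this means that $\|SA_ju\|_\infty\lesssim2^{-3j/2}\gamma$ for $j\le J$. Since $u$ is the sum of an even function and a linear one, (\ref{multiplier}) gives
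\[
\|A_ju\|_2^2\lesssim4^{jr}\|SA_ju\|_2^2\lesssim2^{jd}\gamma^2.
\]
Since $0\le A_j\le I$ as an operator on $L^2$, we also have
\[
\|A_ju\|_2^2\le\langle A_ju,u\rangle\le\|u\|_\cB\|SA_ju\|_\infty\lesssim2^{-3j/2}\gamma.
\]
Use the first bound when $2^j\le\gamma^{-2/(2d+3)}$ and the second for the other $j\le J$. In both ranges, $4^{jt}\|A_ju\|_2^2\lesssim\gamma^{2\theta(t)}$. As $\|u\|_*\lesssim1$, the levels $j>J$ contribute $O(2^{-J(3-2t)})=O(\gamma^{2-4t/3})$ in total. Summing over $j$ gives $\|u\|_{H^t}^2\lesssim\gamma^{2\theta(t)}\log n$, which proves the proposition.

\appendix

\section{Useful inequalities}

\begin{proposition}\label{appendix tail}
The bounds (\ref{tail}) hold for all dyadic $K$ and all $v,x\in\bS^d$.
\end{proposition}
\begin{proof}
Fix $x$ and $v$. Let $l(y)=v\cdot y$ if $v\cdot x\ge0$, and let $l=0$ otherwise. Since $V_Kl=l$ and $l(x)=\rho_v(x)$, we have $\rho_v^K(x)=-V_K(\rho_v-l)(x)$. If $(\rho_v-l)(y)\ne0$, then its absolute value is $|v\cdot y|$, and $|v\cdot y|+|v\cdot x|\le|x-y|$. By (\ref{localization}) with $q=d+2$,
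\[
|\rho_v^K(x)|\le\int_{|x-y|\ge|v\cdot x|}|V_K(x,y)|\,|x-y|\,d\tau(y)\lesssim K^{-1}(1+K|v\cdot x|)^{-1}.
\]
For $d\ge2$, the variable $v\cdot x$ has a bounded density under $\tau$. Squaring and integrating gives the $L^2$ bound.
\end{proof}

The last proposition is a special case of \citet[Theorem 1]{srebro2010optimistic}. For a uniformly bounded class $\cF$ of continuous functions on $\bS^d$, let
\[
\cR_n(\cF)=\sup_{x_1,\dots,x_n}\bE\sup_{f\in\cF}|\langle\varsigma,f\rangle_n|
\]
be its worst-case Rademacher complexity, where $\varsigma$ is a vector of independent random signs.

\begin{proposition}\label{optimistic}
With probability at least $1-n^{-3}$ over $n$ independent samples from $\nu$, all $f\in\cF$ satisfy
\[
\|f\|_{L^2(\nu)}^2\le C\left(\|f\|_n^2+\cR_n(\cF)^2\log^3n\right),
\]
where $C$ is an absolute constant.
\end{proposition}
\begin{proof}
For the square loss and zero labels, the cited theorem gives this bound with the additional term $Cb\log n/n$, where $b=\sup_{f\in\cF}\|f\|_\infty^2$. Taking all the points $x_i$ equal in the definition of $\cR_n(\cF)$ and using Khintchine's inequality, we see that $b\le2n\cR_n(\cF)^2$.
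\end{proof}

\end{document}
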